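\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Decentralized Restaking vs.\ Proof-of-Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mamageishvili and Sudakov showed that secure restaking with $n$ validators can save a factor of order $\sqrt n$ in stake over separate Proof-of-Stake (PoS) protocols. We keep their model of additive service values and determine what remains of these savings under decentralization. Suppose that all services have the same fixed security parameter $\alpha$, and that no validator holds more than an $\eps$ fraction of the votes of any service. Then, as $\eps\to0$, every secure restaking graph can be divided into secure PoS protocols after adding a fraction $(1+o(1))\sqrt{\frac{1-\alpha}{\alpha}\eps\ln(1/\eps)}$ of its stake. This is sharp for \emph{full} divisions, which give each service at least its value divided by its parameter. For unequal parameters we find the exact limiting savings over full divisions, which are at most $\ln(\alpha_{\max}/\alpha_{\min})$.

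Other consensus protocols do not restore the savings. Suppose that in each service no $r$ non-attacking coalitions cover the validators, and all Shapley--Shubik indices are at most $\eps$. The worst-case savings over full divisions with parameter $1/r$ are then $\eps^{\Theta(1)}$ for each $r\ge3$, and $\Theta(\ln\ln(1/\eps)/\ln(1/\eps))$ for $r=2$. In the other direction, the worst-case relative cost of aggregating secure PoS protocols with parameter $\alpha$ into a secure restaking graph is exactly $1/\alpha$. It tends to $1$ as the protocols become decentralized.
\end{abstract}

\section{Introduction}

Restaking lets a single deposit back many services, and its main promise is that less capital has to be locked. Mamageishvili and Sudakov~\cite{MS} made this promise measurable. The \emph{restaking savings} of a secure restaking graph are the relative extra stake needed to divide it into separate secure PoS protocols. The \emph{PoS savings} are the relative extra stake needed to merge secure PoS protocols into a secure restaking graph. With $n$ validators, they proved that the first quantity can reach order $\sqrt n$ and the second can approach $n-1$. They concluded that neither design dominates the other.

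In their extremal restaking graph, one validator owns two thirds of all stake, and every attack needs this validator. Blockchains aim for the opposite situation, in which no single participant has much power. We therefore ask whether a restaking system can be secure, decentralized and cheaper than PoS at the same time. The following example shows one way in which it can.

\begin{example}
Many small validators, with total stake $1$, all secure two services. Each service has value $\frac14$, and the security parameters are $\frac14$ and $\frac12$.
\end{example}

Attacking the first service costs more than $\frac14$, and attacking both costs more than $\frac12$. Hence the graph is secure. Separate protocols run by small validators need stakes of about $1$ and $\frac12$, so the division requires about $50\%$ more capital. The saving comes from the difference between the two parameters.

Our main result is that, in the decentralized limit, this difference is the only source of savings. This holds for every graph, every choice of voting weights, and every slashing rule that takes at most the stake of the attackers. It extends to consensus protocols that do not count votes at all. Throughout, the values of attacked services add up, as in~\cite{eigenlayer,DR,MS}.

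\paragraph*{Our Contributions}
We write $RS$ for the restaking savings of~\cite{MS}. We write $RS^*\ge RS$ for the savings over full divisions, in which a service with value $\pi_s$ and parameter $\alpha_s$ receives at least $\pi_s/\alpha_s$. A decentralized PoS protocol needs nearly this amount.

\begin{enumerate}
\item For services with weighted voting and parameters among $a_1<\dots<a_k$, put
\[
\Lambda:=\sum_{i=2}^k\Big(1-\frac{a_{i-1}}{a_i}\Big)\le\ln\frac{a_k}{a_1}.
\]
As the largest voting weight $\eps$ tends to $0$, the supremum of $RS^*$ over secure graphs tends to $\Lambda$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The numbers of services and validators are unrestricted. For a common parameter $\Lambda=0$, and we find the rate of convergence with its leading constant (Theorem~\ref{thm:rate}).

\item We let each service run any protocol in which no $r$ non-attacking coalitions cover the validators. This is the standard generalization of the parameter $1/r$. If all Shapley--Shubik indices are at most $\eps$, the worst-case $RS^*$ still vanishes with $\eps$. It does so polynomially for $r\ge3$, and only at the rate $\ln\ln(1/\eps)/\ln(1/\eps)$ for $r=2$ (Theorem~\ref{thm:general}).

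\item For stake-weighted services with parameters at least $\alpha$, the supremum of the PoS savings is exactly $1/\alpha$. If all weights in the PoS protocols are at most $\eps$, it lies between $1$ and $1+\eps/\alpha$ (Theorem~\ref{thm:pos}).

\item For stake-weighted services, we give a sufficient condition for security that can be checked in polynomial time and accepts graphs with $RS>0$ (Proposition~\ref{prop:lp}). This answers the question that closes~\cite{MS}.
\end{enumerate}

\subsection*{Related Work}
The model comes from the EigenLayer whitepaper~\cite{eigenlayer} and from~\cite{DR}, which studies cascades of attacks. For a common parameter $\alpha$, \cite{MS} bounds the restaking savings by $1/\alpha$, and the PoS savings by the largest service degree minus one. It also shows that graphs satisfying the sufficient condition of~\cite{eigenlayer} have no restaking savings. Our upper bounds need no such condition.

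The closest earlier observation is in~\cite{BE}. In symmetric sample networks with a common parameter $\alpha$, the minimum secure stake does not depend on the amount of stake reuse when $\alpha n$ is an integer. \cite{CP} considers attack profits with diminishing returns, \cite{CPS} studies stake splitting, and \cite{ZCM} compares shared and divided collateral under random slashing.

General adversary structures and their covering conditions are studied in~\cite{HM,MR}. \cite{Kalai} proved that small Shapley--Shubik indices force a sharp threshold, and \cite{KL} obtained the optimal width $O(1/\ln(1/\eps))$ for general monotone families. Our estimate for $r=2$ also follows from~\cite{KL}, up to constants. For $r\ge3$ we use the covering condition to get a polynomial estimate. That condition is the complementary form of being $r$-wise intersecting, and sharp thresholds were applied to such families in~\cite{EN,FKN}. Our proof combines a replacement argument, related to the covariance inequalities of~\cite{Newman}, with hypercontractivity in the manner of~\cite{KKL}. Elsewhere we round a vertex of a linear program as in~\cite{LST}, modify the tribes function of~\cite{BL}, and use a convex program of the type introduced in~\cite{EG}.

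\section{Notation and Model}

A restaking graph $G$ is a bipartite graph without isolated vertices, with the following data:
\begin{itemize}
\item a set $V$ of $n$ validators with stakes $\sigma_v>0$ and total stake $T$;
\item a set $S$ of $m$ services with values $\pi_s>0$ and parameters $\alpha_s\in(0,1)$;
\item for each service $s$, an \emph{attack family} $\mathcal A_s$ of subsets of its neighborhood $N(s)$. It is closed under taking supersets, contains $N(s)$, and does not contain $\emptyset$.
\end{itemize}
We write $\sigma(A)$ and $\pi(B)$ for sums over sets, and $N(B)=\bigcup_{s\in B}N(s)$. The parameters lie among $a_1<\dots<a_k$, and $\Lambda$ is defined as above.

\begin{definition}
A coalition $A\subseteq V$ attacks $s$ if $A\cap N(s)\in\mathcal A_s$. Let $M(A)$ be the set of services that $A$ attacks. The graph is secure if $\pi(M(A))\le\sigma(A)$ for every $A$.
\end{definition}

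Taking $A=V$ gives $\pi(S)\le T$. The definition charges attackers their whole stake. A system that is secure under a milder slashing rule is therefore secure in this sense too, and our upper bounds on restaking savings apply to it.

A service is \emph{weighted} if it has weights $w_{sv}\ge0$, summing to $1$ over $N(s)$, such that $A$ attacks it exactly when $\sum_{v\in A\cap N(s)}w_{sv}>\alpha_s$. It is \emph{stake-weighted} if $w_{sv}=\sigma_v/\sigma(N(s))$. The model of~\cite{MS} is the stake-weighted one, and general weights cover the elastic allocations of~\cite{BE}. A PoS protocol is a restaking graph with a single stake-weighted service.

In a \emph{division}, each validator distributes all of its stake among its services, and each service becomes a separate PoS protocol with parameter $\alpha_s$. The division is \emph{full} if each service $s$ receives at least $\pi_s/\alpha_s$. In a full division every attack on $s$ costs more than $\pi_s$, so all the protocols are secure.

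\begin{definition}
$RS(G)$ is the least total stake, divided by $T$, that must be added to the validators so that a division into secure protocols exists. $RS^*(G)$ is defined in the same way for full divisions.
\end{definition}

Thus $RS(G)\le RS^*(G)$. Full divisions are the natural benchmark for decentralized protocols. Indeed, take a secure PoS protocol with total stake $C_s$ and all weights at most $\eps$. Add validators to a coalition one by one until it attacks. It then has stake at most $(\alpha_s+\eps)C_s$, so
\begin{equation}\label{eq:need}
C_s\ge\frac{\pi_s}{\alpha_s+\eps}.
\end{equation}

\begin{question}
How large can $RS^*(G)$ be if $G$ is secure and no validator has much power over any service?
\end{question}

A \emph{$p$-random} coalition contains each validator independently with probability $p$. Let $F_s(p)$ be the probability that it attacks $s$. This function is nondecreasing, and we set $F_s(p)=1$ for $p>1$.

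\section{Results}

We first treat restaking savings for weighted services, and then for arbitrary protocols. After that we turn to PoS savings and to the sufficient condition.

\subsection{Restaking Savings}

The savings over full divisions are given by a Hall-type formula.

\begin{lemma}\label{lem:hall}
$\displaystyle T\cdot RS^*(G)=\max_{B\subseteq S}\Big(\sum_{s\in B}\frac{\pi_s}{\alpha_s}-\sigma(N(B))\Big)$.
\end{lemma}

\begin{proof}
Only validators in $N(B)$ can fund $B$, which gives the lower bound. For the upper bound, take a maximum flow along the edges of $G$ in which $v$ sends at most $\sigma_v$ and $s$ receives at most $\pi_s/\alpha_s$. By the max-flow min-cut theorem, the total shortfall of the services equals the right-hand side. Give the shortfall of each service, as extra stake, to one of its validators. Each validator puts any unused stake on an arbitrary neighbor. The resulting division is full.
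\end{proof}

The next lemma isolates the effect of unequal parameters.

\begin{lemma}\label{lem:layers}
Suppose that $\pi(B)\le a_i\sigma(N(B))+\beta T$ for every $i$ and every set $B$ of services with parameters at most $a_i$. Then $RS^*(G)\le\Lambda+\beta/a_1$.
\end{lemma}

\begin{proof}
Let $c_i=1/a_i-1/a_{i+1}$ for $i<k$, and $c_k=1/a_k$. Then
\[
\frac1{\alpha_s}=\sum_{i:\,a_i\ge\alpha_s}c_i,\qquad \sum_ic_i=\frac1{a_1},\qquad\sum_ic_ia_i=1+\Lambda.
\]
For any $B\subseteq S$, apply the assumption to $B_i=\{s\in B:\alpha_s\le a_i\}$. This gives
\[
\sum_{s\in B}\frac{\pi_s}{\alpha_s}=\sum_ic_i\pi(B_i)\le(1+\Lambda)\sigma(N(B))+\frac{\beta T}{a_1}.
\]
Since $\sigma(N(B))\le T$, the claim follows from Lemma~\ref{lem:hall}.
\end{proof}

One way to verify the assumption is to test security against a random coalition. This coalition only has to attack most of the value in expectation. No union bound is needed, so the number of services plays no role.

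\begin{lemma}\label{lem:sample}
Let $G$ be secure, let $\delta\ge0$, and suppose that $F_s(\alpha_s+\delta)\ge1-\eta_s$ for all $s$. Then
\[
RS^*(G)\le\Lambda+\frac1{a_1}\Big(\delta+\frac1T\sum_s\pi_s\eta_s\Big)\le\Lambda+\frac{\delta+\max_s\eta_s}{a_1}.
\]
\end{lemma}

\begin{proof}
Let all parameters in $B$ be at most $a_i$. Let $A$ be a $p$-random subset of $N(B)$, where $p=\min\{1,a_i+\delta\}$. Security holds for every outcome, and so
\[
\pi(B)-\sum_{s\in S}\pi_s\eta_s\le\mathbb E\,\pi(M(A))\le\mathbb E\,\sigma(A)\le a_i\sigma(N(B))+\delta T.
\]
Now apply Lemma~\ref{lem:layers}, and use $\pi(S)\le T$ for the second inequality.
\end{proof}

Let $\tau$ be the fraction of the total stake held by the $m$ largest validators, with $\tau=1$ if $m\ge n$.

\begin{theorem}\label{thm:upper}
Let $G$ be a secure graph with weighted services, and let $\eps\le1$ be an upper bound on all weights. Then
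\[
RS(G)\le RS^*(G)\le\Lambda+\frac1{a_1}\min\Big\{\tau,\ \sqrt\eps+\tfrac12\sqrt{\eps\ln(1/\eps)}\Big\}.
\]
\end{theorem}

\begin{proof}
Since $\sum_vw_{sv}^2\le\eps$, Hoeffding's inequality gives $1-F_s(\alpha_s+\delta)\le e^{-2\delta^2/\eps}$. For $\delta=\frac12\sqrt{\eps\ln(1/\eps)}$ the right-hand side is $\sqrt\eps$. Lemma~\ref{lem:sample} now gives the second bound in the minimum.

For the first bound, let all parameters in $B$ be at most $a_i$, and take $p\in(a_i,1)$. Minimize $\sum_v\sigma_vx_v$ over $x\in[0,1]^{N(B)}$, subject to $\sum_{v\in N(s)}w_{sv}x_v\ge p$ for all $s\in B$. The constant vector $p$ is feasible, so the optimum is at most $p\,\sigma(N(B))$.

An optimal vertex has at most $|B|\le m$ coordinates strictly between $0$ and $1$. Its support therefore has stake at most $p\,\sigma(N(B))+\tau T$, and it attacks all of $B$. By security, $\pi(B)$ is at most this amount. Let $p\to a_i$ and apply Lemma~\ref{lem:layers}.
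\end{proof}

The term $\Lambda$ cannot be improved.

\begin{theorem}\label{thm:lower}
Fix $a_1<\dots<a_k$. For every $d$ there are secure stake-weighted graphs $G_d$ and $G'_d$, with these parameters and all weights at most $1/d$, such that
\[
RS^*(G_d)=\Lambda,\qquad RS(G'_d)\ge\frac{\Lambda-a_k}{1+a_k}-o(1)\quad\text{as }d\to\infty.
\]
\end{theorem}

\begin{proof}
Service $i$ has parameter $a_i$ and value $\pi_i=a_i-a_{i-1}$, where $a_0=0$. In $G_d$ there are $d$ validators with stake $1/d$, each adjacent to all services. In $G'_d$, each service $i$ also has $d$ private validators with stake $\pi_i/d$.

In both graphs every service is backed by stake at least $1$. If $j$ is the largest index attacked by a coalition, then the coalition has stake more than $a_j$ and gains at most $\pi_1+\dots+\pi_j=a_j$. Hence both graphs are secure. Since $\sum_i\pi_i/a_i=1+\Lambda$, Lemma~\ref{lem:hall} gives $RS^*(G_d)=\Lambda$.

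Now let $d$ be large, and consider a secure division of $G'_d$ after any addition of stake. Suppose that service $i$ receives $C_i\le\pi_i/a_i$. Each of its private validators puts at least $\pi_i/d$ on it, and at most $\sqrt d/a_i$ of them put more than $\pi_i/\sqrt d$. The others together put at least
\[
y:=\pi_i\Big(1-\frac1{a_i\sqrt d}\Big).
\]
Add these to a coalition one by one until its stake reaches $y$. Its stake is then below $y+\pi_i/\sqrt d<\pi_i$, so it must be unable to attack. Thus $C_i\ge y/a_i$.

In all cases $C_i\ge(1-o(1))\pi_i/a_i$. The division therefore uses at least $1+\Lambda-o(1)$ in total, while $T=1+a_k$.
\end{proof}

The graphs $G'_d$ show that the logarithm is also the correct growth for $RS$ itself. Take $a_1=a$, $a_k=1/\ln(1/a)$ and a fine geometric grid between them. Then Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for parameters at least $a$, the limit as $\eps\to0$ of the worst-case $RS$ is $(1+o(1))\ln(1/a)$ as $a\to0$.

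For lower bounds with a common parameter we place one protocol on the validators in all possible ways.

\begin{lemma}\label{lem:symmetric}
Let $\mathcal A$ be an attack family on $\{1,\dots,d\}$ whose attack probability satisfies $F(p)\le p/\ell$ for all $p\in[0,1]$, where $\ell>0$. Consider secure graphs with unit stakes in which every service has parameter $\alpha$ and uses a copy of $\mathcal A$. The supremum of $RS^*$ over these graphs is at least $\ell/\alpha-1$.
\end{lemma}

\begin{proof}
Take $n\ge d$ validators, and let $\kappa$ be the probability that a uniformly random map $\phi:\{1,\dots,d\}\to V$ is injective. Create one service for each injective $\phi$, attacked by $A$ when $\phi^{-1}(A)\in\mathcal A$. Give the services equal values with sum $\ell\kappa n$.

If $|A|=pn$ and $\phi$ is uniform among all maps, then $\phi^{-1}(A)$ is $p$-random. So $A$ attacks at most a fraction $F(p)/\kappa$ of the services and gains at most $\ell nF(p)\le pn$. The graph is secure. Lemma~\ref{lem:hall} gives $RS^*\ge\ell\kappa/\alpha-1$, and $\kappa\to1$ as $n\to\infty$.
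\end{proof}

\begin{theorem}\label{thm:rate}
Fix $\alpha\in(0,1)$. Consider secure graphs whose services are weighted, with parameter $\alpha$ and all weights at most $\eps$. As $\eps\to0$, the supremum of $RS^*$ over these graphs is
\[
(1+o(1))\sqrt{\frac{1-\alpha}{\alpha}\,\eps\ln\frac1\eps}.
\]
The lower bound holds already for stake-weighted services and equal stakes.
\end{theorem}

\begin{proof}
Let $\delta=\sqrt{\alpha(1-\alpha)\eps\ln(1/\eps)}$ and $p=\alpha+\delta$. The weight of a $p$-random coalition has variance at most $p(1-p)\eps$, and each summand is at most $\eps$. Bernstein's inequality gives
\[
1-F_s(p)\le\exp\Big(-\frac{\delta^2}{2\eps\,(p(1-p)+\delta/3)}\Big)\le\eps^{1/2-O(\delta)}=O(\sqrt\eps).
\]
This is $o(\delta)$, so Lemma~\ref{lem:sample} gives $RS^*\le(1+o(1))\delta/\alpha$.

For the lower bound, take an integer $d$ with $1/\eps\le d\le1/\eps+2$. Let $\mathcal A$ consist of the subsets of $\{1,\dots,d\}$ with more than $\alpha d$ elements. Fix $c\in(0,1)$, and now put $\delta=c\sqrt{\alpha(1-\alpha)(\ln d)/d}$. We check that $F(p)\le p/(\alpha+\delta)$ for large $d$.
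\begin{enumerate}
\item If $p\ge\alpha+\delta$, there is nothing to prove.
\item If $p\le\alpha-\delta$, Chebyshev's inequality gives $F(p)\le p/(d\delta^2)\le p$.
\item In between, the Berry--Esseen theorem gives
\begin{align*}
1-F(p)&\ge1-F(\alpha+\delta)\\
&\ge\Phi\big(-(c+o(1))\sqrt{\ln d}\,\big)-O(d^{-1/2})=d^{-c^2/2+o(1)},
\end{align*}
where $\Phi$ is the standard normal distribution function. This exceeds $2\delta/\alpha$. Hence $F(p)\le1-2\delta/\alpha\le p/(\alpha+\delta)$.
\end{enumerate}
By Lemma~\ref{lem:symmetric} the supremum is at least $\delta/\alpha$, and $c$ can be arbitrarily close to $1$.
\end{proof}

\subsection{Restaking Savings for Arbitrary Protocols}

A designer could try to recover the savings by replacing weighted voting with fixed committees, hierarchies or other quorum systems. We show that this cannot work while power remains dispersed.

\begin{definition}
Let $r\ge2$ be an integer. A service is of type $Q_r$ if, among any $r$ coalitions whose union contains $N(s)$, at least one attacks it. We give such a service the parameter $\alpha_s=1/r$.
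\end{definition}

For $r=2,3,4$ these are the classical limits on fault tolerance for general adversary structures~\cite{HM,MR}. For example, a dissemination quorum system exists only if no three tolerated sets cover the validators~\cite{MR}. Weighted voting with parameter $1/r$ is of type $Q_r$, apart from exact ties.

We measure power by the \emph{Shapley--Shubik index} $\psi_v$. Let the validators of a service join a coalition in random order. Then $\psi_v$ is the probability that the coalition first attacks when $v$ joins, and so $\sum_v\psi_v=1$.

Call $v$ \emph{pivotal} for $A$ if $A\cup\{v\}$ attacks and $A\setminus\{v\}$ does not. Let $I_v(p)$ be the probability of this for a $p$-random $A$. Generating the order by independent uniform arrival times gives Owen's formula~\cite{Owen},
\[
\psi_v=\int_0^1I_v(p)\,dp.
\]

\begin{theorem}\label{thm:general}
Fix $r\ge2$. Let $R_r(\eps)$ be the supremum of $RS^*$ over secure graphs in which every service is of type $Q_r$ and has all indices at most $\eps$. As $\eps\to0$,
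\[
\Omega\big(\sqrt{\eps\ln(1/\eps)}\,\big)\le R_r(\eps)\le3r\,\eps^{1/(5r+6)}\qquad\text{for }r\ge3,
\]
and
\[
R_2(\eps)=\Theta\Big(\frac{\ln\ln(1/\eps)}{\ln(1/\eps)}\Big).
\]
\end{theorem}

We use the General Hypercontractivity Theorem~\cite[Chapter 10]{OD} in the following form. Let $f$ be a real function of independent bits with means in $[\lambda,1-\lambda]$. Let $\hat f(U)$ be its coefficients in the orthonormal basis of products of standardized bits. If $q>2$ and
\begin{equation}\label{eq:rho}
0\le\rho\le\frac{\lambda^{1-2/q}}{q-1},
\end{equation}
then $\sum_U\rho^{|U|}\hat f(U)^2\le\|f\|_{q/(q-1)}^2$.

\begin{lemma}\label{lem:hyper}
Let $(X_v,Y_v)$ be independent pairs of bits with means in $[\lambda,1-\lambda]$. Suppose that their correlations satisfy $|\rho_v|\le\rho$, with $\rho$ as in~\eqref{eq:rho}. Then for all $\{0,1\}$-valued $f$ and $g$,
\[
\mathbb E[f(X)g(Y)]\le\big(\mathbb Ef(X)\cdot\mathbb Eg(Y)\big)^{1-1/q}.
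\]
\end{lemma}

\begin{proof}
Expand each function in its own basis. The left-hand side equals $\sum_U\hat f(U)\hat g(U)\prod_{v\in U}\rho_v$, which is at most $\sum_U\rho^{|U|}|\hat f(U)\hat g(U)|$. Apply the Cauchy--Schwarz inequality and then the quoted theorem.
\end{proof}

The main step is the next proposition. If a random coalition often fails to attack, then $r$ independent coalitions often fail together. Coalitions that cover all validators never fail together. We pass from the first situation to the second one validator at a time. A step has an effect only if that validator is pivotal for two coalitions at once, and this is rare.

\begin{proposition}\label{prop:threshold}
Let a service of type $Q_r$ have attack probability $F$ and all indices at most $\eps\le1$.
\begin{enumerate}
\item If $r\ge3$ and $0<\delta\le\frac13$, then $\big(1-F(\frac1r+\delta)\big)^r\le\binom r2\eps^{1/5}\delta^{-6/5}$.
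\item If $r=2$ and $0<\delta\le\frac1{12}$, then $\big(1-F(\frac12+2\delta)\big)^2\le\eps^{\delta/2}\delta^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose an interval $J$ of length $\delta$ and numbers $\lambda,q,\rho$ as follows:
\[
\begin{array}{c|cccc}
 &J&\lambda&q&\rho\\\hline
r\ge3&[1/r,\ 1/r+\delta]&1/r&5/2&1/(r-1)\\
r=2&[1/2+\delta,\ 1/2+2\delta]&1/3&2+2\delta&(1-2\delta)/(1+2\delta)
\end{array}
\]
In both rows $J\subseteq[\lambda,1-\lambda]$. Condition~\eqref{eq:rho} holds in the first row because $(r-1)r^{-1/5}\ge2\cdot3^{-1/5}>\frac32$. It holds in the second because $3^{-\delta/(1+\delta)}\ge1-\delta\ln3\ge1-2\delta$. Put $\theta=1-1/q$.

Fix $p_1,\dots,p_r\in J$. We form coalitions $A_1,\dots,A_r$ by letting each validator, independently of the others, follow one of two rules.
\begin{itemize}
\item Under the \emph{independent rule}, it joins each $A_j$ independently with probability $p_j$.
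\item Under the \emph{covering rule}, it joins one uniformly chosen coalition. In addition, it joins each $A_j$ independently with probability $t_j$, where $(1-1/r)(1-t_j)=1-p_j$.
\end{itemize}
Under either rule it belongs to $A_j$ with probability $p_j$. Under the covering rule, for $i\ne j$, it misses both $A_i$ and $A_j$ with probability $(1-2/r)(1-t_i)(1-t_j)$. The two membership bits therefore have covariance $-(1-p_i)(1-p_j)/(r-1)^2$, and their correlation has absolute value
\[
\frac1{(r-1)^2}\sqrt{\frac{(1-p_i)(1-p_j)}{p_ip_j}}\le\rho.
\]

Number the validators $1,\dots,d$. Let $Z_v$ be the probability that no $A_j$ attacks when validators $1,\dots,v$ follow the covering rule and the others follow the independent rule. Then $Z_0=\prod_j(1-F(p_j))$. Also $Z_d=0$, because the service is of type $Q_r$.

To compare $Z_{v-1}$ with $Z_v$, condition on the choices of all validators other than $v$. These choices determine the coalitions for which $v$ is pivotal. If there is at most one such coalition, then the conditional probability that none attacks depends on at most one membership bit of $v$. It is then the same under both rules. Therefore
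\begin{align*}
|Z_{v-1}-Z_v|&\le\sum_{i<j}\Pr[v\text{ is pivotal for both }A_i\text{ and }A_j]\\
&\le\sum_{i<j}\big(I_v(p_i)I_v(p_j)\big)^\theta.
\end{align*}
The last step is Lemma~\ref{lem:hyper}, applied to the membership bits of the other validators. Summing over $v$ gives
\[
\prod_{j=1}^r(1-F(p_j))\le\sum_{i<j}\sum_vI_v(p_i)^\theta I_v(p_j)^\theta.
\]

Now average over independent uniform $p_1,\dots,p_r\in J$. By Jensen's inequality and Owen's formula, the average of $I_v(p)^\theta$ over $J$ is at most $(\psi_v/\delta)^\theta$. Since $F$ is nondecreasing and $\sum_v\psi_v=1$, we obtain
\[
\big(1-F(\max J)\big)^r\le\binom r2\sum_v\Big(\frac{\psi_v}{\delta}\Big)^{2\theta}\le\binom r2\eps^{2\theta-1}\delta^{-2\theta}.
\]
For $r\ge3$ we have $2\theta=6/5$. For $r=2$ we have $2\theta=1+\delta/(1+\delta)$, which lies between $1+\delta/2$ and $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
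Let $r\ge3$ and $\delta=\eps^{1/(5r+6)}$. Proposition~\ref{prop:threshold} gives $1-F_s(1/r+\delta)\le\binom r2^{1/r}\delta\le2\delta$. Hence $RS^*\le3r\delta$ by Lemma~\ref{lem:sample}. For the lower bound, use the construction of Theorem~\ref{thm:rate} with $\alpha=1/r$ and $d$ not divisible by $r$. Its services are of type $Q_r$, and all their indices equal $1/d\le\eps$.

Let $r=2$, $L=\ln(1/\eps)$ and $\delta=8(\ln L)/L$. Then $\eps^{\delta/2}=L^{-4}\le\delta^4$, so Proposition~\ref{prop:threshold} gives $1-F_s(\frac12+2\delta)\le\delta$. Hence $RS^*\le6\delta$ by Lemma~\ref{lem:sample}.

It remains to prove the lower bound for $r=2$. Let $u$ be a large odd integer, and let $b$ be an odd integer within $1$ of $2^uu^{-1/3}$. Arrange $d=bu$ validators in $b$ blocks of size $u$. The \emph{score} of a coalition is the number of blocks it contains minus the number of blocks it misses entirely. A coalition attacks if its score is positive, or if its score is zero and it has more than $d/2$ members.

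This family is closed under taking supersets. Complementation negates the score and $d$ is odd, so exactly one of any two complementary coalitions attacks. Hence the family is of type $Q_2$. By symmetry, all indices equal $1/d$.

Now put $\delta=(\ln u)/(6u)$. We check that $F(p)\le p/(\frac12+\delta)$.
\begin{enumerate}
\item If $p\ge\frac12+\delta$, there is nothing to prove.
\item Let $p\le\frac12-\delta$. An attack needs a whole block or a majority. A union bound and Chebyshev's inequality give
\[
F(p)\le bp^u+\frac p{d\delta^2}\le p\Big(b\,2^{1-u}+\frac1{d\delta^2}\Big)\le p.
\]
\item For the remaining $p$, let $x=(\frac12+\delta)^u$ and $y=(\frac12-\delta)^u$. Then $bx=1+o(1)$ and $by=(1+o(1))u^{-2/3}$. A coalition that contains no block and misses exactly one does not attack. Hence
\[
1-F(p)\ge1-F(\tfrac12+\delta)\ge by(1-x-y)^{b-1}=(e^{-1}+o(1))u^{-2/3}.
\]
This exceeds $4\delta$, so $F(p)\le1-4\delta\le p/(\frac12+\delta)$.
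\end{enumerate}
Choose the least odd $u$ with $d\ge1/\eps$, so that $u=\Theta(\ln(1/\eps))$. Lemma~\ref{lem:symmetric} gives $R_2(\eps)\ge2\delta$, as required.
\end{proof}

Services of different types can be mixed. If the values of $r$ come from a fixed finite set, Proposition~\ref{prop:threshold} and Lemma~\ref{lem:sample} give $RS^*\le\Lambda+o(1)$ as $\eps\to0$.

\subsection{PoS Savings}

From now on all services are stake-weighted. Start from secure PoS protocols, and let $\sigma_v$ be the sum of the stakes of $v$ in all of them. This defines the aggregate restaking graph $G$.

\begin{definition}[\cite{MS}]
$PoSS(G)$ is the least value of $(x(V)-T)/T$ over stake vectors $x\ge\sigma$ that make $G$ secure. The voting weights are recomputed from $x$.
\end{definition}

The sufficient condition of~\cite{eigenlayer} says that stakes $x$ are secure if
\begin{equation}\label{eq:eigen}
g_v(x):=\sum_{s:\,v\in N(s)}\frac{\pi_s}{\alpha_s\,x(N(s))}\le1\qquad\text{for all }v\in V.
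\end{equation}

\begin{lemma}\label{lem:topup}
In any restaking graph, condition~\eqref{eq:eigen} can be met by adding at most $\sum_s\pi_s/\alpha_s$ stake.
\end{lemma}

\begin{proof}
Maximize $\sum_s(\pi_s/\alpha_s)\ln x(N(s))-x(V)$ over $x\ge\sigma$. A maximizer exists, because the objective is continuous and tends to $-\infty$ as $x(V)\to\infty$. The partial derivatives are $g_v(x)-1$. So at a maximizer $g_v(x)\le1$, with equality whenever $x_v>\sigma_v$. Consequently,
\[
\sum_v(x_v-\sigma_v)=\sum_v(x_v-\sigma_v)g_v(x)\le\sum_vx_vg_v(x)=\sum_s\frac{\pi_s}{\alpha_s}.\qedhere
\]
\end{proof}

In the worst case, no other way of adding stake does better.

\begin{theorem}\label{thm:pos}
Fix $\alpha\in(0,1)$, and consider aggregates of secure PoS protocols with parameters at least $\alpha$.
\begin{enumerate}
\item The supremum of $PoSS$ equals $1/\alpha$.
\item If all weights in the PoS protocols are at most $\eps$, the supremum lies between $1$ and $1+\eps/\alpha$.
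\end{enumerate}
Both lower bounds hold with all parameters equal to $\alpha$.
\end{theorem}

\begin{proof}
Each secure protocol has total stake at least $\pi_s$, so $\sum_s\pi_s/\alpha_s\le T/\alpha$. In the second case, \eqref{eq:need} gives $\sum_s\pi_s/\alpha_s\le(1+\eps/\alpha)T$. Both upper bounds follow from Lemma~\ref{lem:topup}.

For the lower bounds we must prevent the extra stake from creating a dominant validator in most services. We do so by using services of many different sizes. Let $\eta>0$ be sufficiently small in terms of $\alpha$ and $\eps$, and put
\[
K=3/\alpha,\qquad L=\lceil2K/\eta^3\rceil,\qquad h=2^L,\qquad D=\lceil Kh/\eta^3\rceil.
\]
Take a set $H$ of $h$ shared validators. For each $j\in\{1,\dots,L\}$ and each $R\subseteq H$ of size $2^j$, create $D$ services of value $1/\big(LD\binom h{2^j}\big)$. The total value is $1$.

In the protocol of such a service $s$, each member of $R$ stakes $\eta\pi_s/|R|$. By symmetry, every validator in $H$ has aggregate stake $\eta/h$. The service also has private validators.
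\begin{itemize}
\item In the first case there is one, with stake $\pi_s$. Every attack needs it, so the protocol is secure. Here $T=1+\eta$.
\item In the second case there are $\lceil1/\eps\rceil$, with equal stakes summing to $\pi_s/\alpha$. The protocol is secure and its weights are at most $\eps$. Here $T=1/\alpha+\eta$.
\end{itemize}

It suffices to show that every secure $x\ge\sigma$ adds at least $1/\alpha-o(1)$ stake as $\eta\to0$. This is clear if $x(V)>K$, so assume $x(V)\le K$. We discard two kinds of services.

First, discard those whose private validators hold more than $\eta^2/h$ in total under $x$. There are at most $Kh/\eta^2$ of them, each of value at most $1/D$. Their total value is at most $\eta$.

Second, discard those in which some $v\in R$ has $x_v>\eta^2|R|/h$. A fixed $v\in H$ lies in a fraction $2^j/h$ of the sets of size $2^j$. The total value of these services is therefore at most
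\[
\frac1L\sum_{v\in H}\ \sum_{j:\,2^j<hx_v/\eta^2}\frac{2^j}h\le\frac1L\sum_{v\in H}\frac{2x_v}{\eta^2}\le\frac{2K}{L\eta^2}\le\eta.
\]

Consider a remaining service. Since $x(R)\ge\eta|R|/h$, each member of $R$ holds at most $\eta\,x(R)$, and so do all the private validators together. Let $A$ be a $p$-random subset of $H$, where $p=\alpha(1+\eta)+\eta^{1/3}<1$. By Hoeffding's inequality, with probability at least $1-\exp(-2\eta^{-1/3})\ge1-\eta$ we have
\[
x(A\cap R)>\alpha(1+\eta)x(R)\ge\alpha\,x(N(s)).
\]
The expected gain of $A$ is thus at least $(1-2\eta)(1-\eta)$, and its expected cost is $p\,x(H)$. Security forces $x(H)\ge(1-3\eta)/p$. The added stake is at least $x(H)-\eta\ge1/\alpha-o(1)$.
\end{proof}

\subsection{A Sufficient Condition with Positive Savings}

Condition~\eqref{eq:eigen} allows no restaking savings~\cite{MS}. The graphs of Theorem~\ref{thm:lower} suggest how to extend it, by charging several services together to one pool of stake.

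We use $m+1$ \emph{pools}: the set $V$ and the sets $N(s)$, with repetitions kept. A coalition that attacks $s$ holds at least
\[
h_{sP}:=\max\{0,\ \alpha_s\sigma(N(s))-\sigma(N(s)\setminus P)\}
\]
stake inside a pool $P$.

\begin{proposition}\label{prop:lp}
A stake-weighted graph is secure if there are numbers $y_P,z_{sP}\ge0$ such that, for all $v$, $s$ and $P$,
\[
\sum_{P'\ni v}y_{P'}\le1,\qquad\sum_{P'}z_{sP'}=\pi_s,\qquad\sum_{t\in S:\,h_{tP}\le h_{sP}}z_{tP}\le y_Ph_{sP}.
\]
For rational data this can be checked in polynomial time. It holds whenever $\sigma$ satisfies~\eqref{eq:eigen}, and it holds for the graphs $G_d$ and $G'_d$ of Theorem~\ref{thm:lower}.
\end{proposition}

\begin{proof}
The condition is a linear program of polynomial size. Let $A$ attack at least one service. For each pool $P$, choose $s\in M(A)$ with the largest $h_{sP}$. Then $\sum_{t\in M(A)}z_{tP}\le y_Ph_{sP}\le y_P\,\sigma(A\cap P)$. Summing over the pools gives $\pi(M(A))\le\sigma(A)$.

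Under~\eqref{eq:eigen}, assign all of $\pi_s$ to the pool $N(s)$, and let $y_{N(s)}=\pi_s/(\alpha_s\sigma(N(s)))$ and $y_V=0$.

For $G_d$ and $G'_d$, assign all values to $V$, and let $y_V=1$ and all other $y_P=0$. Given $s$, let $j$ be the largest index with $h_{jV}\le h_{sV}$. The sum in the last constraint is at most $\pi_1+\dots+\pi_j=a_j\le h_{jV}\le h_{sV}$.
\end{proof}

With parameters $\frac14,\frac13,\frac12$ we have $\Lambda=\frac7{12}$, so the condition accepts graphs with $RS\ge\frac1{18}-o(1)$. With smaller parameters it accepts graphs with arbitrarily large $RS$.

\subsection*{Interpretation of Results}

Consider $10{,}000$ validators with equal stakes and $100$ services with parameter $\frac13$. The parameter bound of~\cite{MS} allows restaking savings of $300\%$. Theorem~\ref{thm:upper} limits them to $3\%$ for every secure graph, and one maximum flow computation finds the division. If the parameters range over $\{\frac14,\frac13,\frac12\}$, the bound is $\frac7{12}+0.04$. Aggregating protocols with parameter $\frac13$ never requires extra stake above $3T$, whatever the degrees.

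A validator here is a unit that attacks and is slashed as a whole. Suppose that operators can split their stake into arbitrarily small units, each securing the same services, and that the graph must stay secure when they do. Splitting does not change the formula in Lemma~\ref{lem:hall}, and it sends $\tau$ to $0$. Hence $RS^*\le\Lambda$, and with a common parameter the savings are exactly zero.

A few centralized services do not change the picture. Taking $\eta_s=1$ for them in Lemma~\ref{lem:sample} adds only their total value, divided by $a_1T$, to the bound. The results do rely on known values that add up. They do not rule out savings from diminishing attack profits~\cite{CP} or from uncertainty about the values.

\section{Conclusion}

With additive values and a common level of fault tolerance, a secure restaking system can save a constant fraction of its capital only if some validator has constant power over some service. For weighted services with unequal parameters, the worst-case savings over full divisions tend to exactly $\Lambda$. Aggregation behaves differently, since even decentralized PoS protocols with a common parameter may need nearly twice their stake to be merged securely. In that regime, moving from restaking to PoS is almost free and moving back is not.

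Two questions remain. The first is the exponent in Theorem~\ref{thm:general} for $r\ge3$, which we place between $\frac1{5r+6}$ and $\frac12$. The second is the exact rate at which $RS$ itself vanishes. Our upper bounds apply to it, but the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:general} are proved only for $RS^*$.

\begin{thebibliography}{99}
\bibitem{BE} R. Bar-Zur and I. Eyal. Elastic restaking networks. arXiv:2503.00170, 2025.
\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping. In \emph{Randomness and Computation}, pages 91--115, 1990.
\bibitem{CP} T. Chitra and M. Pai. How much should you pay for restaking security? arXiv:2408.00928, 2024.
\bibitem{CPS} T. Chitra, P. Penna and M. Schneider. On Sybil-proofness in restaking networks. arXiv:2509.18338, 2025.
\bibitem{DR} N. Durvasula and T. Roughgarden. Robust restaking networks. In \emph{ITCS}, 2025.
\bibitem{eigenlayer} EigenLayer Team. EigenLayer: The restaking collective. Whitepaper, 2023.
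\bibitem{EG} E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30, 1959.
\bibitem{EN} D. Ellis and B. Narayanan. On symmetric 3-wise intersecting families. arXiv:1608.03314, 2016.
\bibitem{FKN} K. Frankston, J. Kahn and B. Narayanan. On regular 3-wise intersecting families. arXiv:1712.09711, 2017.
\bibitem{HM} M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{Journal of Cryptology}, 13, 2000.
\bibitem{KKL} J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.
\bibitem{Kalai} G. Kalai. Social indeterminacy. \emph{Econometrica}, 72, 2004.
\bibitem{KL} G. Kalai and N. Lifshitz. On Shapley values and threshold intervals. arXiv:2502.05990, 2025.
\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 1990.
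\bibitem{MR} D. Malkhi and M. Reiter. Byzantine quorum systems. \emph{Distributed Computing}, 11, 1998.
\bibitem{MS} A. Mamageishvili and B. Sudakov. The cost of secure restaking vs.\ Proof-of-Stake. arXiv:2505.24440, version of March 2026.
\bibitem{Newman} C. M. Newman. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, 1984.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Owen} G. Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.
\bibitem{ZCM} Z. Zhang, J. Cho and F. Marmolejo-Coss\'io. Collateral architecture and correlated slashing in liquid restaking. arXiv:2611.31700, 2026.
\end{thebibliography}

\end{document}
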